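\documentclass{article}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\fGW}{fGW}
\DeclareMathOperator{\Cpl}{Cpl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}_f}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\title{A Short Proof of $k$-Nearest Neighbor Consistency\\ in Gromov--Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gromov--Wasserstein (GW) distance and its fused variant (fGW) make it possible to run the $k$-nearest neighbor classifier on graphs of different sizes. A theorem of Hohmeier, Fraiman and Moosm\"uller states that the space of finite metric spaces with uniform measure, with or without node features, has $\sigma$-finite metric dimension and that the classifier is universally consistent on it. We give a short proof. If two distance matrices are close compared with the gaps between their distinct entries, then the diagonal coupling is optimal term by term. The whole space is therefore a countable union of isometric copies of subsets of finite-dimensional normed spaces, and a volume count bounds the dimension of each copy. The argument needs no permutation quotient and no decomposition of couplings, and it treats GW and fGW together for all finite exponents. It also verifies the dimension condition on balls that the differentiation theorem requires, where the original argument verifies a covering condition that does not suffice in general.
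\end{abstract}

\section{Introduction}

The $k$-nearest neighbor ($k$-NN) classifier labels a new object by polling the $k$ training objects closest to it. It makes sense in every metric space, but whether its error approaches the best possible error depends on the geometry of that space. For graph data, natural metrics are the Gromov--Wasserstein distance of M\'emoli \cite{Memoli} and, when nodes carry features, the fused Gromov--Wasserstein distance \cite{Vayer,ZGW}.

Hohmeier, Fraiman and Moosm\"uller \cite{HFM} gave universal consistency theorems for both metrics. As in their paper, we use two general theorems to reduce consistency to a statement about dimension. Our contribution is a new proof of that statement, from the triangle inequality and one comparison of volumes.

\subsection{Notation and Definitions}

We use $m$ for the number of nodes and $n$ for the sample size. Let $\Cpl(m,m')$ be the set of nonnegative $m\times m'$ matrices with row sums $1/m$ and column sums $1/m'$.

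\begin{Def}\label{def:gw}
Fix $p,q\in[1,\infty)$ and $\alpha\in(0,1)$. Let $\mathcal X=(\{x_1,\dots,x_m\},d_X)$ and $\mathcal Y=(\{y_1,\dots,y_{m'}\},d_Y)$ be metric spaces carrying uniform probability measures, with feature maps $f$ and $g$ into $\R^d$. With minima over $\pi\in\Cpl(m,m')$, set
\begin{align*}
&\GW_p(\mathcal X,\mathcal Y)^p
=\min_{\pi}\sum_{i,i',j,j'}|d_X(x_i,x_{i'})-d_Y(y_j,y_{j'})|^p\,\pi_{ij}\pi_{i'j'},\\
&\fGW_{\alpha,p,q}((\mathcal X,f),(\mathcal Y,g))^p\\
&\qquad=\min_{\pi}\sum_{i,i',j,j'}\Big[\alpha|d_X(x_i,x_{i'})-d_Y(y_j,y_{j'})|^q+(1-\alpha)\|f(x_i)-g(y_j)\|_2^q\Big]^{p/q}\pi_{ij}\pi_{i'j'}.
\end{align*}
\end{Def}

Following \cite{HFM}, we write $\X$ for the set of all such spaces $\mathcal X$ up to isometry, and $\Y$ for the set of all pairs $(\mathcal X,f)$ up to weak isomorphism, that is, up to fGW distance zero. The number of nodes is unrestricted and $d$ is fixed. Then $(\X,\GW_p)$ and $(\Y,\fGW_{\alpha,p,q})$ are metric spaces \cite{Memoli,ZGW}.

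In a metric space $(W,\rho)$, the closed ball of center $x$ and radius $r$ is $B(x,r)$. Let $(X,Y)$, $(X_1,Y_1)$, $(X_2,Y_2),\dots$ be independent with a common Borel law on $W\times\{0,1\}$. Write $\mu$ for the law of $X$ and $\eta(x)=\Prob(Y=1\mid X=x)$. Let $\eta_n(x)$ be the mean label of the $k_n$ points among $X_1,\dots,X_n$ nearest to $x$, with distance ties resolved in favor of the smaller index as in \cite{CD}. The $k_n$-NN classifier is $g_n=\mathbf 1_{\{\eta_n\ge1/2\}}$. Its risk $L_n$ is the probability that $g_n(X)\ne Y$ given the training sample, and the Bayes risk is $L^*=\int\min(\eta,1-\eta)\,d\mu$.

\begin{Def}
The classifier is \emph{universally weakly consistent} if $\Ex L_n\to L^*$ for every law of $(X,Y)$, and \emph{universally strongly consistent} if $L_n\to L^*$ almost surely for every such law.
\end{Def}

\subsection{Main Results}

\begin{Thm}\label{thm:gw}
For every $p\in[1,\infty)$, the space $(\X,\GW_p)$ has $\sigma$-finite metric dimension. The $k_n$-NN classifier on it is universally weakly consistent when $k_n\to\infty$ and $k_n/n\to0$, and universally strongly consistent when also $k_n/\log n\to\infty$.
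\end{Thm}

\begin{Thm}\label{thm:fgw}
For all $p,q\in[1,\infty)$ and $\alpha\in(0,1)$, the conclusions of Theorem~\ref{thm:gw} hold for $(\Y,\fGW_{\alpha,p,q})$.
\end{Thm}

The cases $p=2$ and $(p,q)=(1,2)$, respectively, are Theorems 1.8 and 1.9 of \cite{HFM}, where other exponents are left as a question. We prove the dimension statement both in the sense of Preiss (Definition~\ref{def:dim}) and in the sense used in \cite{HFM} (Remark~\ref{rem:AN}).

\subsection{Related Work}

Stone \cite{Stone} proved universal consistency in Euclidean space. In metric spaces, the standard route goes from $\sigma$-finite metric dimension to Lebesgue differentiation, by Preiss \cite{Preiss} and Assouad and Quentin de Gromard \cite{AQ}, and from there to consistency, by C\'erou and Guyader \cite{CG} and Chaudhuri and Dasgupta \cite{CD}. Ponnoprat \cite{Ponnoprat} applied it to Wasserstein spaces.

The closest work is \cite{HFM}. Building on Sturm \cite{Sturm}, it compares the $m$-point spaces with a space of matrices modulo permutations. The Birkhoff--von Neumann and Carath\'eodory theorems give bi-Lipschitz bounds, separately for GW and fGW, and these bounds transfer finite \emph{Assouad--Nagata} dimension from the quotient. That dimension is defined by covers with sets of bounded diameter. The theorem of Preiss concerns a different dimension, also named after Nagata, which is defined by balls. The first cannot replace the second: the Heisenberg group with its Kor\'anyi metric is doubling, so it has finite Assouad--Nagata dimension \cite[Lemma 2.3]{LS}, yet $k_n$-NN is not universally consistent on it \cite{Pestov3}. The passage from \cite[Lemma 2.4]{HFM} to differentiation therefore needs a further argument. We work with isometries and obtain the condition on balls directly.

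Each of our steps has a precedent. Iliadis, Ivanov and Tuzhilin \cite{IIT} showed that the Gromov--Hausdorff space of $m$-point spaces is locally isometric to a normed space near generic points. Lemma~\ref{lem:diagonal} is a GW statement in the same spirit, with no genericity assumption. Capdeville \cite{Capdeville} showed by convexity that $\GW_2$ between $m$-point spaces of negative type is attained by a permutation. Pestov \cite{Pestov20} notes that a finite-dimensional normed space has finite Nagata dimension inside any larger normed space. Lemma~\ref{lem:ambient} allows any ambient metric space, and adapts the radial projection that F\"uredi and Loeb \cite{FL} used for the Besicovitch covering theorem. Viewing fGW as GW with vector entries comes from Bauer, M\'emoli, Needham and Nishino \cite{ZGW}.

\subsection{Outline}

Section~\ref{sec:dim} gives a criterion for consistency in a general metric space. Section~\ref{sec:gw} checks it for GW, and Section~\ref{sec:fgw} for fGW. The appendix is optional: it recalls proofs of the two general theorems in the form in which we apply them.

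\section{Finite Nagata Dimension under Isometric Embeddings}\label{sec:dim}

Call a family of balls \emph{disconnected} if no member contains the center of another. We use the following form of Preiss's definition; see \cite[Section 3]{Pestov3} for equivalent ones.

\begin{Def}\label{def:dim}
A subset $S$ of a metric space $W$ has \emph{Nagata dimension at most $\delta$ in $W$ on the scale $s\in(0,\infty]$} if, in every finite disconnected family of closed balls with centers in $S$ and radii less than $s$, each point of $W$ lies in at most $\delta+1$ balls. The space $W$ has \emph{$\sigma$-finite metric dimension} if it is a countable union of sets, each of finite Nagata dimension in $W$ on some scale.
\end{Def}

The next two theorems are the ones also invoked in \cite{HFM}.

\begin{Thm}[Preiss \cite{Preiss}; Assouad and Quentin de Gromard \cite{AQ}]\label{thm:preiss}
Let $W$ be a separable metric space of $\sigma$-finite metric dimension, and $\mu$ a Borel probability measure on $W$. For every bounded Borel function $\varphi$,
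\begin{equation}\label{eq:diff}
\lim_{r\downarrow0}\frac1{\mu(B(x,r))}\int_{B(x,r)}\varphi\,d\mu=\varphi(x)\qquad\text{for $\mu$-almost every }x.
\end{equation}
\end{Thm}

\begin{Thm}[Chaudhuri and Dasgupta \cite{CD}]\label{thm:cd}
Let $W$ be a separable metric space, and suppose that the law $\mu$ of $X$ satisfies \eqref{eq:diff} for every bounded Borel $\varphi$. If $k_n\to\infty$ and $k_n/n\to0$, then $\Ex L_n\to L^*$. If also $k_n/\log n\to\infty$, then $L_n\to L^*$ almost surely.
\end{Thm}

Definition~\ref{def:dim} counts balls at every point of $W$, including points outside $S$. In our application, balls centered at $m$-node graphs may meet at a graph of any size. We handle such a point by placing the origin at the center nearest to it.

\begin{Lem}\label{lem:ambient}
Let $(W,\rho)$ be a metric space, and let $S\subset W$ be isometric to a subset of an $N$-dimensional normed space $E$. Then $S$ has Nagata dimension at most $5^N$ in $W$ on the scale $\infty$.
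\end{Lem}

\begin{proof}
Suppose that $z\in W$ lies in every ball of a disconnected family with centers $x_0,\dots,x_\ell\in S$. Then $\rho(x_i,z)<\rho(x_i,x_j)$ for $i\ne j$. Let $x_0$ be a center nearest to $z$, put $r=\rho(x_0,z)$, and identify $S$ with a subset of $E$ so that $x_0=0$. For $1\le i\le\ell$, set
\[
t_i=\max(\|x_i\|,2r)>0,\qquad y_i=x_i/t_i.
\]
Then $\|y_i\|\le1$. The triangle inequality and the choice of $x_0$ give $\rho(x_i,z)\ge\max(\|x_i\|-r,\,r)=t_i-r$. So for distinct $i,j\ge1$ with $t_i\ge t_j$,
\[
t_i-r<\|x_i-x_j\|=\|(t_i-t_j)y_i+t_j(y_i-y_j)\|\le t_i-t_j+t_j\|y_i-y_j\|,
\]
whence $\|y_i-y_j\|>1-r/t_j\ge1/2$. The balls of radius $1/4$ in $E$ around $y_1,\dots,y_\ell$ are thus disjoint and lie in the ball of radius $5/4$ around $0$. Comparing volumes gives $\ell\le5^N$.
\end{proof}

\begin{Cor}\label{cor:criterion}
Let a metric space $W$ be a countable union of sets, each isometric to a bounded subset of a finite-dimensional normed space. Then the conclusions of Theorem~\ref{thm:gw} hold for $W$.
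\end{Cor}

\begin{proof}
The space is a countable union of separable sets, so it is separable. It has $\sigma$-finite metric dimension by Lemma~\ref{lem:ambient}. Apply Theorems~\ref{thm:preiss} and~\ref{thm:cd}.
\end{proof}

\begin{Rem}\label{rem:AN}
Definitions 2.2 and 2.3 of \cite{HFM} ask instead that each piece $S$ have a cover by sets of diameter at most $cs$, of which every subset of $W$ of diameter at most $s$ meets at most $\beta$. Under the hypothesis of the corollary this holds for all $s>0$, with $c$ and $\beta$ independent of $s$: fix coordinates in the normed space and cut $S$ by the grid of cubes of side $s$.
\end{Rem}

\section{Universal Consistency of GW-$k_n$-NN on Graphs}\label{sec:gw}

It remains to cut $\X$ into pieces as in Corollary~\ref{cor:criterion}. We allow matrices with vector entries, which changes nothing in the proof and covers the fused case as well.

\subsection{An Isometric Model for $m$-Point Spaces}

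Let $(Z,|\cdot|)$ be a finite-dimensional normed space. For $a,b\in Z^{m\times m}$, put
\[
\Delta_p(a,b)^p=\min_{\pi\in\Cpl(m,m)}\sum_{i,i',j,j'}|a_{ii'}-b_{jj'}|^p\,\pi_{ij}\pi_{i'j'}.
\]
We use the norms $\|a\|_p=(m^{-2}\sum_{i,i'}|a_{ii'}|^p)^{1/p}$ and $\|a\|_\infty=\max_{i,i'}|a_{ii'}|$. Let $\gap(b)$ be the least distance between two unequal entries of $b$, or $\infty$ if all entries agree. Entries may repeat, and $\gap(b)$ is always positive.

\begin{Lem}\label{lem:diagonal}
If $2\|a-b\|_\infty\le\gap(b)$, then $\Delta_p(a,b)=\|a-b\|_p$.
\end{Lem}

\begin{proof}
No entry of $b$ is closer to $a_{ii'}$ than $b_{ii'}$ is, since $b_{jj'}\ne b_{ii'}$ implies
\[
|a_{ii'}-b_{jj'}|\ge\gap(b)-|a_{ii'}-b_{ii'}|\ge|a_{ii'}-b_{ii'}|.
\]
Hence every $\pi\in\Cpl(m,m)$ satisfies
\[
\sum_{i,i',j,j'}|a_{ii'}-b_{jj'}|^p\,\pi_{ij}\pi_{i'j'}\ge\sum_{i,i'}|a_{ii'}-b_{ii'}|^p\sum_{j,j'}\pi_{ij}\pi_{i'j'}=\|a-b\|_p^p.
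\]
The diagonal coupling $\pi_{ij}=\mathbf 1_{\{i=j\}}/m$ gives equality.
\end{proof}

\begin{Lem}\label{lem:pieces}
Let $(W,\rho)$ be a metric space. Suppose that each $w\in W$ is assigned a square matrix $a(w)$ over $Z$, and that $\rho(w,w')=\Delta_p(a(w),a(w'))$ whenever the two matrices have the same size. Then $W$ satisfies the hypothesis of Corollary~\ref{cor:criterion}.
\end{Lem}

\begin{proof}
For $m\ge1$, rational $\eps>0$, and $c$ in a fixed countable dense subset of $Z^{m\times m}$, let
\[
S_{m,\eps,c}=\{w\in W:\ a(w)\in Z^{m\times m},\ \gap(a(w))\ge4\eps,\ \|a(w)-c\|_\infty\le\eps\}.
\]
These countably many sets cover $W$, because every gap is positive. If $w,w'\in S_{m,\eps,c}$, then $2\|a(w)-a(w')\|_\infty\le4\eps\le\gap(a(w'))$, so $\rho(w,w')=\|a(w)-a(w')\|_p$ by Lemma~\ref{lem:diagonal}. Thus $w\mapsto a(w)$ is an isometry from $S_{m,\eps,c}$ onto a bounded subset of $(Z^{m\times m},\|\cdot\|_p)$.
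\end{proof}

\subsection{Proof of GW-$k_n$-NN Universal Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:gw}]
Take $Z=\R$. For each class $w\in\X$, choose any representative, list its points in any order, and let $a(w)$ be its distance matrix. By Definition~\ref{def:gw}, $\GW_p(w,w')=\Delta_p(a(w),a(w'))$ when the sizes agree. Apply Lemma~\ref{lem:pieces} and Corollary~\ref{cor:criterion}.
\end{proof}

\section{Universal Consistency of fGW-$k_n$-NN on Node-Attributed Graphs}\label{sec:fgw}

Only the space of entries changes.

\begin{proof}[Proof of Theorem~\ref{thm:fgw}]
Take $Z=\R\times\R^d$ with the norm
\[
|(t,u)|=\big(\alpha|t|^q+(1-\alpha)\|u\|_2^q\big)^{1/q}.
\]
For each $w\in\Y$, choose a representative $(\mathcal X,f)$ with points $x_1,\dots,x_m$, and set $a(w)_{ii'}=(d_X(x_i,x_{i'}),f(x_i))$. By Definition~\ref{def:gw}, $\fGW_{\alpha,p,q}(w,w')=\Delta_p(a(w),a(w'))$ when the sizes agree. Apply Lemma~\ref{lem:pieces} and Corollary~\ref{cor:criterion}.
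\end{proof}

\section{Conclusions}

On each of countably many pieces, the GW and fGW distances are given exactly by a norm, and this implies both consistency theorems. Distances between different pieces enter only through the triangle inequality.

The same proof allows rational node weights, since Lemma~\ref{lem:diagonal} holds with a weighted norm whenever the two spaces have the same positive weight vector. Arbitrary real weights give uncountably many weight vectors, and our argument does not cover that case.

\section*{Appendix}

The following arguments are not new. The first is the classical proof by a maximal inequality, and it shows that neither completeness of $W$ nor measurability of the pieces is needed. The second follows \cite{CD}.

\begin{proof}[Proof of Theorem~\ref{thm:preiss} in the case used]
In Corollary~\ref{cor:criterion}, each piece $S$ is totally bounded and has Nagata dimension at most some $\delta$ in $W$ on the scale $\infty$. It suffices to prove \eqref{eq:diff} almost everywhere on one such $S$. By separability $\mu(\supp\mu)=1$, so we may assume $S\subset\supp\mu$. For integrable $h$, let $A_rh(x)$ be the $\mu$-average of $h$ over $B(x,r)$. With $\mu^*$ denoting outer measure, we claim that for $h\ge0$ and $t>0$,
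\begin{equation}\label{eq:max}
\mu^*\Big\{x\in S:\sup_{r>0}A_rh(x)>t\Big\}\le\frac{\delta+1}{t}\int h\,d\mu.
\end{equation}
Averages are right-continuous in $r$, so rational radii suffice. Since $\mu^*$ is continuous along increasing unions, we may restrict the supremum to a finite set $F$ of positive radii.

For each $x$ in the set to be measured, choose $r(x)\in F$ with $A_{r(x)}h(x)>t$. Repeatedly select a ball $B(x,r(x))$ of largest radius among those whose centers are not yet covered. The selected family is disconnected. Its centers are more than $\min F$ apart, so the process stops by total boundedness. The selected balls $B_i$ then cover the set, and
\[
\sum_i\mu(B_i)\le\frac1t\sum_i\int_{B_i}h\,d\mu\le\frac{\delta+1}{t}\int h\,d\mu.
\]
This proves \eqref{eq:max}.

Now let $\psi$ be bounded and continuous, and put $h=|\varphi-\psi|$. Then
\[
\limsup_{r\downarrow0}|A_r\varphi(x)-\varphi(x)|\le\sup_{r>0}A_rh(x)+h(x).
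\]
By \eqref{eq:max} and Markov's inequality, the left side exceeds $2t$ on a subset of $S$ of outer measure at most $(\delta+2)t^{-1}\int h\,d\mu$. Bounded continuous functions are dense in $L^1(\mu)$, so this subset is null for every $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cd}]
Fix $\eps>0$ and a point $x\in\supp\mu$ at which \eqref{eq:diff} holds for $\eta$. Choose $r_0>0$ such that
\begin{equation}\label{eq:ball}
\Big|\int_B(\eta-\eta(x))\,d\mu\Big|\le\eps\mu(B)
\end{equation}
for all closed balls $B$ around $x$ with radius in $(0,r_0]$. By monotone limits, \eqref{eq:ball} holds for both the closed ball $B(x,r)$ and the open ball $B^\circ(x,r)$ whenever $0\le r\le r_0$. Put $\theta=\mu(B(x,r_0))>0$, and take $n$ so large that $k_n\le n\theta/2$.

Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the sample. Sorting the sample by the $U_i$ preserves its law. So, to compute the law of $\eta_n(x)$, we may rank the sample lexicographically by the keys $(\rho(x,X_i),U_i)$, which are almost surely distinct. Given that the $(k_n+1)$-st key is $(r,u)$, the $k_n$ labeled points with smaller keys are, up to order, independent draws conditioned on having key below $(r,u)$. Their labels have mean
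\[
\frac{\int\eta v\,d\mu}{\int v\,d\mu},\qquad\text{where } v=u\mathbf 1_{B(x,r)}+(1-u)\mathbf 1_{B^\circ(x,r)}.
\]
If $r\le r_0$, this mean is within $\eps$ of $\eta(x)$ by \eqref{eq:ball}. If $r>r_0$, at most $n\theta/2$ sample points lie in $B(x,r_0)$. Two applications of Hoeffding's inequality give
\[
\Prob\big(|\eta_n(x)-\eta(x)|>2\eps\big)\le2e^{-2k_n\eps^2}+e^{-n\theta^2/2}.
\]
Thus, for $\mu$-almost every $x$, $\eta_n(x)\to\eta(x)$ in probability. When $k_n/\log n\to\infty$ the bound is summable, and the convergence is almost sure by the Borel--Cantelli lemma. Finally, with $g^*=\mathbf 1_{\{\eta\ge1/2\}}$,
\[
0\le L_n-L^*=\int_{\{g_n\ne g^*\}}|2\eta-1|\,d\mu\le2\int|\eta_n-\eta|\,d\mu.
\]
Both conclusions follow from Fubini's theorem and dominated convergence.
\end{proof}

\end{document}
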